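\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Inertia carries Dirac--Frenkel dynamics through tangent space collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the Jacobian of a nonlinear parametrization loses rank, Dirac--Frenkel dynamics can lose the solution even if it is exactly representable. We prove that inertia removes this failure. Take any analytic parametrization whose Jacobian is injective somewhere, and a generic parameter path. For every evolution problem whose solution is close enough to the image of this path, inertial dynamics with a suitable mass pass all rank drops. Their error is at most a constant times the approximation error of the path plus the step size. No well-posed first-order rule that selects the velocity from the current state and forcing has this property. A constant mass suffices when singular values vanish to order at most three, which covers generic paths of Gaussian mixtures of fixed width. It can fail at order four. A mass that is reduced in weakly informed directions works at every order.
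\end{abstract}

\section{Introduction}
Consider an evolution problem
\begin{equation}\label{eq:ode}
\dot u(t)=F(t,u(t)),\qquad 0\le t\le T,
\end{equation}
in a Hilbert space $H$, together with an approximation
\[
\hat u(t)=\Phi(\theta(t)),\qquad \theta(t)\in\Theta=\R^p,
\]
such as a mixture of Gaussians or a neural network \cite{BPV}. The Dirac--Frenkel principle moves $\theta$ with a velocity $v$ that minimizes $\norm{J(\theta)v-F(t,\hat u)}_H$, where $J=D\Phi$. If $J$ loses rank, an event known as tangent space collapse \cite{ZCVP}, the principle no longer says how to continue. Two colliding pulses, or a weight that changes sign, are enough to cause a collapse. The parameters may then take a wrong branch, and the error can be of order one although $u=\Phi(\gamma)$ for a smooth path $\gamma$.

The available error bounds do not resolve this event. Lubich's quasi-optimality theorem \cite{Lubich} needs a manifold of bounded curvature. The bounds of \cite{KLW} tolerate small singular values but use the structure of low-rank matrices. For general parametrizations there are bounds in terms of the computed residual \cite{FLLN,dLL}, which do not tell whether that residual will be small. The a priori bound of \cite[Section~3.2]{FLLN} for Tikhonov regularization needs good tangent spaces at all parameters that represent nearby states, and a collapse can destroy this property.

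The nearest results are those of Raviola and Peherstorfer. In \cite{DFO} they inject momentum along the kernel of $J$ and show that this recovers the exact solution in one example of colliding waves. In \cite{DFI} they introduce Dirac--Frenkel dynamics with inertia (DFI), in which the parameters have a mass $\tau^2$. Its time step is related to the optimizer of \cite{GAL}. They prove well-posedness and a posteriori bounds and observe improved robustness in experiments, but they point out that their bounds do not establish convergence.

We prove that DFI converges through a generic collapse, with an error proportional to the approximation error. Let $\Phi$ be analytic with $J$ injective at one point, and let $\gamma$ be a generic $C^2$ path. If $u$ and $\dot u$ lie within a small distance $e$ of $\Phi(\gamma)$ and its derivative, and the step size is at most $e$, then
\[
\max_n\norm{\Phi(\theta_n)-u(t_n)}\le Ce
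\qquad\text{for}\qquad \tau=\bigl(e\log(1/e)\bigr)^{3/4};
\]
see Theorem~\ref{thm:main} and Corollary~\ref{cor:cea}. Nothing is assumed about the computed trajectory beyond its initial data, and $F$ may be a differential operator. The scheme of \cite{DFI} achieves this bound unchanged if the singular values of $J(\gamma(t))$ vanish to order at most three. For arbitrary orders we use a tapered mass, given by one formula for all $\Phi$. (Damping singular directions selectively is familiar from inverse kinematics \cite{MK}; here we reduce their mass.)

Three counterexamples complement the theorem. Every first-order rule without memory violates the bound, even with $e$ replaced by any positive power of $e$. A defect of size $30\tau^{4/3}$ can send DFI along the wrong branch, so the exponent $3/4$ cannot be increased. Finally, with constant mass, a collapse of order four can prevent convergence to an exactly representable solution.

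\section{Preliminaries and problem formulation}
We first fix the scheme and then describe the paths with which it will be compared.

\subsection{Dirac--Frenkel dynamics with constant or tapered mass}
Let $V\subset H$ be real Hilbert spaces with continuous embedding, and let $\Phi\in C^\infty(\Theta;V)$. Adjoints and singular values of $J=D\Phi$ refer to $H$ and the Euclidean norm $|\cdot|$ on $\Theta$. Put $f(t,\theta)=F(t,\Phi(\theta))$. For $0<\tau<1$ we use the mass matrix $W(\theta)=m\bigl((J^*J)^{1/2}\bigr)$ with one of the laws
\[
m(\sigma)=\tau^2\quad\text{(constant)},\qquad
m(\sigma)=\min\bigl\{\tau^2,\ \tau^{4/3}\max\{\sigma,\tau^2\}\bigr\}\quad\text{(tapered)}.
\]
They agree for $\sigma\ge\tau^{2/3}$. For both,
\begin{equation}\label{eq:mono}
m(\sigma)\ \text{is nondecreasing},\qquad m(\sigma)/\sigma\ \text{is nonincreasing}.
\end{equation}
The matrix $W$ is positive definite. It is locally Lipschitz in $\theta$ because $s\mapsto m(\sqrt s)$ is Lipschitz. For $0\le\varepsilon\le\tau$, DFI reads
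\begin{equation}\label{eq:dfi}
W(\theta)\bigl(\ddot\theta+\varepsilon^2\tau^{-2}\dot\theta\bigr)+J(\theta)^*\bigl(J(\theta)\dot\theta-f(t,\theta)\bigr)=0 .
\end{equation}
With $t_n=nh$ and $\beta=\tau^2/(\tau^2+\varepsilon^2h)\in[1-h,1]$, its semi-implicit Euler discretization is
\begin{equation}\label{eq:euler}
v_{n+1}=\beta v_n-\beta hW_n^{-1}J_n^*(J_nv_{n+1}-f_n),\qquad \theta_{n+1}=\theta_n+hv_{n+1},
\end{equation}
where $W_n,J_n,f_n$ are evaluated at $(t_n,\theta_n)$. For constant mass, \eqref{eq:euler} is Algorithm~1 of \cite{DFI}.

\subsection{Tangent space collapse along a path}
\begin{definition}[Admissible path]\label{def:adm}
A path $\gamma\in C^2([0,T];\Theta)$ is \emph{admissible} if every time $t_*$ at which $J(\gamma(t_*))$ is not injective lies in $(0,T)$ and is a \emph{crossing} of one of two kinds.
\begin{enumerate}
\item[(S)] \emph{Simple:} $\sigma_{\min}(J(\gamma(t)))\ge c|t-t_*|$ near $t_*$ for some $c>0$. Its order is $1$.
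\item[(M)] \emph{Monomial:} in a smooth chart $\theta=\chi(q)$ centered at $\gamma(t_*)$, the path is transversal to $\{q_1=0\}$ and
\begin{equation}\label{eq:normal}
\partial_j(\Phi\circ\chi)(q)=q_1^{k_j}b_j(q),\qquad j=1,\dots,p,
\end{equation}
with integers $k_j\ge0$ and smooth, pointwise linearly independent, $V$-valued $b_j$. Its orders are the positive $k_j$.
\end{enumerate}
\end{definition}
Crossings are isolated, so there are finitely many. Let $k_-$ and $k_+$ be the smallest and largest order on $\gamma$, with $k_\pm=1$ if there is no crossing.

\begin{assumption}[Lipschitz continuity]\label{ass:F}
On the tube $\{(t,a):\norm{a-\Phi(\gamma(t))}_V\le1\}$, the map $F$ is continuous into $H$ and $\norm{F(t,a)-F(t,\tilde a)}_H\le L\norm{a-\tilde a}_V$.
\end{assumption}
Differential operators are covered by taking for $V$ a Sobolev space of high enough order. We measure the quality of $\gamma$ by its defect
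\[
\delta=|\theta_0-\gamma(0)|+\max_{0\le t\le T}\norm{J(\gamma(t))\dot\gamma(t)-f(t,\gamma(t))}_H .
\]
The path $\gamma$ serves only for comparison and is unknown to the scheme.

\section{Structure of tangent space collapse}
We show that admissibility is generic and then separate the singular directions near a crossing.

\subsection{Generic paths are admissible}
The following normal form is a version of Hsiang--Pati coordinates \cite{HP}; compare \cite[Lemma~3.1]{BBGM}. At generic points no resolution of singularities is needed, and we give a direct proof for $V$-valued maps.

\begin{lemma}[Normal form]\label{lem:normal}
Let $\Phi:\Theta\to V$ be analytic with $J$ injective somewhere, and let $\mathcal S\subset\Theta$ be an analytic submanifold of codimension one. Almost every point of $\mathcal S$ is the center of a chart in which $\mathcal S=\{q_1=0\}$ and \eqref{eq:normal} holds with linearly independent $b_j$.
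\end{lemma}
\begin{proof}
Since $J$ is injective on a dense set, no partial derivative of $\Phi$ vanishes identically in any chart. Finitely many times below, we discard the zero set of a nonzero analytic function on $\mathcal S$ and shrink to a neighborhood of an arbitrary remaining point. Countably many neighborhoods suffice each time, so only a null set is lost. We write the coordinates as $(x,y_1,\dots,y_{p-1})$ with $\mathcal S=\{x=0\}$, put $\partial_0=\partial_x$, and denote by $\Psi$ the map $\Phi$ in the current coordinates.

We may assume that $\Phi|_{\mathcal S}$ has constant rank $r$ and that $y_i=\varphi_i\Psi$ for $1\le i\le r$, with functionals $\varphi_i\in V^*$. Then $\Psi=\Psi_0(y_1,\dots,y_r)+x^n\Xi$ with $n\ge1$ and $\Xi|_{\mathcal S}\not\equiv0$. After shrinking, $\varphi_0\Xi>0$ for some $\varphi_0\in V^*$. Replace $x$ by $x(\varphi_0\Xi)^{1/n}$, so that $\varphi_0\Psi=\varphi_0\Psi_0+x^n$. With $k_0=n-1$ and $k_1=\dots=k_r=0$, the following hold for $s=r$.
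\begin{enumerate}[label=(\roman*),nosep]
\item $\partial_j\Psi=x^{k_j}b_j$ with analytic $b_j$ for $0\le j\le s$, and $(\varphi_ib_j)_{0\le i,j\le s}$ is invertible.
\item $\varphi_0\Psi,\dots,\varphi_s\Psi$ depend only on $(x,y_1,\dots,y_s)$.
\item For $j>s$, $\partial_j\Psi$ is divisible by each of $x^{k_0+1},x^{k_1},\dots,x^{k_s}$.
\end{enumerate}
Suppose they hold for some $s<p-1$. Let $k=k_{s+1}$ be the largest integer such that $x^k$ divides all $\partial_j\Psi$ with $j>s$. Then $\Psi=P(x,y_1,\dots,y_s)+x^k\Xi$, where $P$ is the Taylor polynomial in $x$ of degree $k-1$ and $\Xi$ is a new remainder. After renumbering and shrinking, $\partial_{s+1}\varphi_{s+1}\Xi\ne0$ for some $\varphi_{s+1}\in V^*$. Take $\varphi_{s+1}\Xi$ as the new coordinate $y_{s+1}$.

The representation of $\Psi$ persists with the same $P$. For $j\le s$, the power $x^{k_j}$ divides $\partial_jP$, and by (iii) it divides $\partial_j(x^k\Xi)$. So the divisibility statements in (i) and (iii) hold for $s+1$. The identity $\varphi_{s+1}\Psi=\varphi_{s+1}P+x^ky_{s+1}$ gives (ii). By (ii), the old entries of the matrix in (i) are unchanged, and its new column is $(0,\dots,0,1)^{\top}$. This completes the induction. At $s=p-1$, a translation in $y$ centers the chart.
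\end{proof}

\begin{proposition}[Genericity]\label{prop:generic}
Let $\Phi:\Theta\to V$ be analytic with $J$ injective somewhere. For every $\gamma\in C^2([0,T];\Theta)$, the path $\gamma+a$ is admissible for almost every $a\in\Theta$.
\end{proposition}
\begin{proof}
The function $\Delta=\det J^*J$ is analytic and not identically zero. Its zero set $\Sigma$ is therefore covered by the countably many hypersurfaces $\mathcal S=\{\partial^\alpha\Delta=0,\ \nabla\partial^\alpha\Delta\ne0\}$. For each of them consider the $C^1$ map $(s,t)\mapsto s-\gamma(t)$ from the $p$-dimensional manifold $\mathcal S\times(0,T)$ to $\R^p$. Its critical values form a null set by Sard's theorem. So does the image of the pairs $(s,t)$ for which $s$ is exceptional in Lemma~\ref{lem:normal}. Let $a$ avoid all these sets and the null sets $\Sigma-\gamma(0)$ and $\Sigma-\gamma(T)$. Then $\gamma+a$ meets $\Sigma$ only in monomial crossings.
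\end{proof}

\subsection{Singular directions near a crossing}
Place a crossing at $t=0$. Given a chart $\chi$, put $\Psi=\Phi\circ\chi$ and $\bar q(t)=\chi^{-1}(\gamma(t))$. For a function $g$ of $q$ we write $g'=Dg(q)[\dot{\bar q}(t)]$.

\begin{lemma}[Adapted frame]\label{lem:frame}
There are a chart centered at $\gamma(0)$, an exponent $k_j\ge0$ for each coordinate, a subvector $x$ of $q$, and a smooth orthogonal matrix $Q(q)$ with the following properties. Group coordinates and columns of $Q$ into blocks by their exponent $k$, and set $S_k=JQ_k$ and $A=Q^*D\chi$.
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item The positive exponents are the orders of the crossing. Each coordinate in $x$ has exponent zero or the least positive exponent.
\item $\norm{\partial_j\Psi}_V\lesssim|x|^{k_j}$, \ $\norm{S_k}\lesssim|x|^k$, \ and $|A_{kl}|+|(A^{-1})_{kl}|\lesssim|x|^{(l-k)_+}$.
\item For $k\ne l$, $S_k^*S_l=0$ and $\norm{P_kS_l'}\lesssim|x|^l$, where $P_k$ projects orthogonally onto the range of $S_k$.
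\item At $q=\bar q(t)$, $S_k=t^kB_k+O(|t|^{k+1})$ and $S_k'=kt^{k-1}B_k+O(|t|^k)$, with constant injective $B_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (S), a spectral gap separates the nonzero eigenvalues of $J^*J$ at $\gamma(0)$ from zero. Let $Q_0$ and $Q_1$ be smooth orthonormal bases of the two resulting invariant subspaces near $\gamma(0)$, with $Q_1$ belonging to zero. Take $\chi(q)=\gamma(0)+Q|_{\gamma(0)}\,q$ and $x=q$. At $q=0$ we have $A=I$ and $S_1=0$, which gives (b). Differentiating $S_0^*S_1=0$ gives (c). Taylor's formula and (S) give (d).

In case (M), use the given chart and $x=q_1$. If $j\ne1$ and $k_j\ge1$, the identity $\partial_1(x^{k_j}b_j)=x^{k_1}\partial_jb_1$ forces $k_j>k_1$. This proves (a). Since $\norm{D\Psi z}_H\asymp\sum_k|x|^k|z_k|$, the singular values of $J$ are comparable to the numbers $|x|^{k_j}$.

A smooth function that is $O(|x|^n)$ equals $x^n$ times a smooth function. Hence, for the least exponent $k$, the matrix $x^{-2k}J^*J$ is smooth. Its eigenvalues belonging to $k$ are bounded below and the others are $O(x^2)$. Split off the former by their smooth spectral projection, and repeat on the orthogonal complement. This yields $Q$ with $S_k=x^k\tilde S_k$, where the $\tilde S_k$ are smooth and injective and have mutually orthogonal ranges. Properties (c) and (d) follow, the latter by transversality. Finally, $D\Psi=JQA$ gives $\sum_k|x|^k|(Az)_k|\asymp\sum_k|x|^k|z_k|$, which implies the bounds on $A$ and $A^{-1}$.
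\end{proof}

\section{A priori error analysis of Euler-discretized DFI}
In this section $\gamma$ is admissible and Assumption~\ref{ass:F} holds. Constants may depend on $\Phi$, $\gamma$, $L$ and a bound on $|v_0|$. They do not depend on $\tau,\varepsilon,h,\delta$, or otherwise on $F$.

\subsection{Scales}
A direction with singular value $\sigma$ relaxes in time $m(\sigma)/\sigma^2$. If $\sigma=|t|^k$, this time exceeds $|t|$ in a layer $|t|<w_k$, where $m(w_k^k)=w_k^{2k+1}$. The table lists $w_k$ and defines the \emph{tolerance} $\mu$ and the \emph{lag} $\lambda$. If $k_+=1$, we multiply $\lambda$ by $\log(1/\tau)$.
\begin{center}
\begin{tabular}{lccc}
\toprule
mass & $w_k$ & $\mu$ & $\lambda$\\
\midrule
constant & $\tau^{2/(2k+1)}$ & $\tau^{(2k_-+2)/(2k_-+1)}$ & $\tau^{(2k_++4)/(2k_++1)}$\\
tapered & $\tau^{4/(3k+3)}$ & $\tau^{4/3}$ & $\tau^{4/3+2/(3k_+)}$\\
\bottomrule
\end{tabular}
\end{center}
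In both cases $w_k$ increases and $w_k^k$ decreases with $k$. Set
\[
\rho_k(t)=|t|+w_k,\qquad \ell_k(t)=m(\rho_k^k)\rho_k^{-k}.
\]
By \eqref{eq:mono}, $\ell_k$ is nonincreasing in $|t|$ and at most $\min\{\tau^2|t|^{-k},w_k^{k+1}\}$. Thus, for small $\tau$ and every order $k$ on $\gamma$,
\begin{equation}\label{eq:scales}
\tau^{4/3}\le\mu\le w_k^{k+1}=\ell_k(0),\qquad \tau^2\le\lambda,\qquad \int_0^1\ell_k\,dt\lesssim\lambda .
\end{equation}

\subsection{Local error bounds}
\begin{lemma}[Regular intervals]\label{lem:regular}
Let $J(\gamma(t))$ be injective on a closed interval containing $t_{n_0}$, and let $|v_{n_0}|\lesssim1$. If $R\ge|\theta_{n_0}-\gamma(t_{n_0})|+\delta+h+\tau^2$ is small enough, then for $n\ge n_0$ with $t_n$ in this interval,
\[
|\theta_n-\gamma(t_n)|\lesssim R,\qquad
|v_{n+1}-\dot\gamma(t_n)|\lesssim R+\frac{\tau^2}{\tau^2+t_{n+1}-t_{n_0}} .
\]
\end{lemma}
\begin{proof}
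Put $\xi_n=\theta_n-\gamma(t_n)$ and $\eta_n=v_{n+1}-\dot\gamma(t_n)$, with $\eta_{n_0-1}=v_{n_0}-\dot\gamma(t_{n_0})$. As long as $\xi_n$ is small, $W_n=\tau^2I$, $J_n^*J_n\gtrsim I$, and $J_nv_{n+1}-f_n=J_n\eta_n+O(|\xi_n|+\delta)$. Therefore
\[
(1+ch\tau^{-2})|\eta_n|\le|\eta_{n-1}|+Ch\tau^{-2}(R+|\xi_n|),\qquad
|\xi_{n+1}|\le|\xi_n|+h|\eta_n|+Ch^2 .
\]
The first inequality gives $|\eta_n|\lesssim(1+ch\tau^{-2})^{-(n+1-n_0)}+R+\max_{n_0\le j\le n}|\xi_j|$. The geometric terms, multiplied by $h$, sum to at most $\tau^2/c$. Gronwall's lemma yields $|\xi_n|\lesssim R$, so $\xi_n$ stays small. Bernoulli's inequality then gives the bound on $\eta_n$.
\end{proof}

The next proposition is the main step. It shows that a crossing multiplies the error by a bounded factor only.

\begin{proposition}[Passage through a crossing]\label{prop:cross}
Shift time so that a crossing lies at $t=0$. For every small enough $d>0$ there are $c_0,C,\tau_0>0$ with the following property. Let $\tau\le\tau_0$ and $\delta+h+\lambda\le R\le c_0\mu$. If
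\[
|\theta_n-\gamma(t_n)|+|v_{n+1}-\dot\gamma(t_n)|\le R
\]
at the first grid point in $[-d,d]$, then this quantity is at most $CR$ at the last one. At all grid points in $[-d,d]$,
\[
\norm{\Phi(\theta_n)-\Phi(\gamma(t_n))}_V\le CR,\qquad |\theta_n-\gamma(t_n)|\le Cw_{k_+},\qquad |v_{n+1}|\le C .
\]
\end{proposition}
\begin{proof}
We use Lemma~\ref{lem:frame} and let $k,l$ run over its exponents. Let $w$ and $\bar w$ be the smallest and largest $w_k$ for the positive exponents. Put $\rho=\rho_0=|t|+w$. We take $\bar w\ll d$ and $\rho_k\le1$. The monotonicity of $w_k$ and $w_k^k$ gives
\begin{equation}\label{eq:weights}
\rho_k^k\,\rho^{(l-k)_+}\lesssim\rho_l^l .
\end{equation}
By (b), $A$ and $A^{-1}$ are thus bounded in the norm $\max_k\rho_k^k|z_k|$ wherever $|x|\lesssim\rho$. Write $z^\perp$ for the $x$-components of a vector $z$. Where $|x|\lesssim\rho$, a smooth function $g=O(|x|^k)$ satisfies
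\begin{equation}\label{eq:rule}
\norm{Dg[z]}\lesssim\rho^k\bigl(|z|+|z^\perp|/\rho\bigr),
\end{equation}
which is trivial if $k\le0$.

At $t=t_n$ and $q=\chi^{-1}(\theta_n)$ define the errors
\[
\xi=q-\bar q,\qquad \eta=D\chi(q)^{-1}v_{n+1}-\dot{\bar q},\qquad \zeta=A\xi,\qquad \nu=A\eta+A'\xi .
\]
Let $N=MR$ and $c_0=\alpha/M$, with $M\ge1$ and $\alpha\in(0,1)$ to be chosen. Then $h\le N\le\alpha\mu\le\alpha w^2$. Constants in this proof do not depend on $M,\alpha,d$ unless we say so. We prove by induction on $n$ that, for all $k$,
\[
\text{(I)}\quad \rho_k^k|\xi_k|\le N,\qquad\qquad \text{(II)}\quad \rho_k^{k+1}|\nu_k|\le N .
\]
At the first grid point all four errors are $O(R)$, so both bounds hold for large $M$. Coupling terms will be bounded by the function $G$, where
\[
G(t)=R+N\Bigl(1+\frac{\bar w}{\rho}+\frac{\alpha w}{\rho^2}\Bigr),\qquad
\int_{-d}^dG\,dt+\max_{|t|\le d}\rho G\lesssim\Gamma:=R+N\Bigl(d+\bar w\log\frac1w+\alpha\Bigr).
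\]
Over one step, $G$ and $\ell_k$ change by a factor $1+O(h/\rho)$. Their Riemann sums are therefore $O(\Gamma)$, by \eqref{eq:scales} in the case of $\ell_k$.

\medskip\noindent\emph{Step 1: consequences of the induction hypothesis.}
By (a) and \eqref{eq:scales}, bound (I) implies $|\xi|\lesssim\bar w$ and $|\xi^\perp|\lesssim\alpha w$. Hence $|x|\lesssim\rho$ on the segment from $\bar q$ to $q$, and by (b),
\begin{equation}\label{eq:state}
\rho_k^k|\zeta_k|\lesssim N,\qquad \norm{\Psi(q)-\Psi(\bar q)}_V\lesssim\sum_k\rho^k|\xi_k|\lesssim N .
\end{equation}
If (II) holds too, then $\nu$, $\eta$ and $v_{n+1}$ are bounded. Moreover $|A'_{kl}|\lesssim\rho^{(l-k-1)_+}$, so $|(\nu-A'\xi)_k|\lesssim N\rho^{-k-1}$. Applying $A^{-1}$ and (b) gives $|\eta_k|\lesssim N\rho^{-k-1}$. By (a), it follows that $|\eta^\perp|\lesssim\alpha w/\rho$.

\medskip\noindent\emph{Step 2: equations for the blocks.}
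The error $\zeta$ is a $C^2$ function of $(t,\theta)$, with derivative $\nu+DA[\eta]\xi$ in the direction $(1,v_{n+1})$. If (I) and (II) hold at index $n$, then \eqref{eq:weights}, \eqref{eq:rule} and Step~1 give
\begin{equation}\label{eq:pos}
\zeta_{k,n+1}=\zeta_{k,n}+h\nu_{k,n}+O(h\rho_k^{-k}G).
\end{equation}

For the velocities assume (I) at $n-1$ and $n$, and (II) at $n-1$. By \eqref{eq:state} and Assumption~\ref{ass:F}, the residual $r=J_nv_{n+1}-f_n$ equals
\[
r=D\Psi(q)\eta+\bigl(D\Psi(q)-D\Psi(\bar q)\bigr)\dot{\bar q}+O(\delta+N).
\]
By symmetry of second derivatives, the middle term is $\int_0^1(D\Psi)'(q-s\xi)\,\xi\,ds$. Apply \eqref{eq:rule} to each column $(\partial_j\Psi)'=O(|x|^{k_j-1})$. Replacing $q-s\xi$ by $q$ then costs at most $C\sum_k\rho^{k-1}(\bar w+\alpha w/\rho)|\xi_k|\lesssim G$. Since $D\Psi=JQA$, we obtain
\[
r=\sum_l\bigl(S_l\nu_l+S_l'\zeta_l\bigr)+O(G).
\]
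The remainder does not involve $v_{n+1}$. By (c) and \eqref{eq:state}, the terms with $l\ne k$ contribute $O(N)$ to $P_kr$.

Next, $\nu-Q^*v_{n+1}$ is a Lipschitz function of $(t,q)$ and $v_n$ is bounded. So $\nu_n-\nu_{n-1}=Q^*(v_{n+1}-\beta v_n)+O(h)$. The matrix $Q^*WQ$ is block diagonal with blocks $W_k=m((S_k^*S_k)^{1/2})$, and \eqref{eq:euler} becomes
\begin{equation}\label{eq:vel}
\nu_{k,n}=\nu_{k,n-1}-\beta hW_k^{-1}S_k^*\bigl(S_k\nu_{k,n}+S_k'\zeta_{k,n}+O(G)\bigr)+O(h).
\end{equation}
Here $W_k^{-1}S_k^*S_k$ is symmetric positive semidefinite.

\medskip\noindent\emph{Step 3: estimate for one block.}
We show that \eqref{eq:pos} and \eqref{eq:vel}, as far as they are available, imply
\begin{equation}\label{eq:block}
\rho_k^k|\zeta_k|\lesssim\Gamma,\qquad \rho_k^{k+1}|\nu_k|\lesssim\Gamma .
\end{equation}
The bound for $\zeta_{k,n}$ will use velocities only up to index $n-1$. We drop the block index from $\zeta$, $\nu$ and $\ell$.

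Let $k=0$. Then $W_0=\tau^2I$, $S_0^*S_0\gtrsim I$ and $S_0'\zeta=O(G)$, so
\[
(1+ch\tau^{-2})|\nu_n|\le|\nu_{n-1}|+Ch\tau^{-2}G_n .
\]
Since $G_{n-1}\le(1+Ch/w)G_n$ and $\tau^2\ll w$, induction gives $|\nu_n|\lesssim G_n$. Summing \eqref{eq:pos} proves \eqref{eq:block}.

Now let $k\ge1$. From $\norm{S_k}\lesssim\rho_k^k$ and \eqref{eq:mono} we get $\norm{W_k^{-1}S_k^*}\lesssim1/\ell$. Divide the grid into two outer zones $|t|\ge Kw_k$ and the inner zone between them, with a constant $K\ge k+1$ chosen below. Adjacent zones share their end point. Let $E$ be the value of $\rho_k^k|\zeta|+\rho_k^{k+1}|\nu|$ at the first point of a zone. It suffices to bound both summands by $C(E+\Gamma)$ throughout that zone.

\emph{Outer zones.} By (d), \eqref{eq:rule} and Step~1,
\[
S_k=t^k\bigl(B_k+O(d+\bar w+\alpha)\bigr),\qquad
\bigl\lVert S_k'-\tfrac kt S_k\bigr\rVert\lesssim\rho^k+\rho^{k-1}(\bar w+\alpha w/\rho).
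\]
Thus $S_k'\zeta=\frac ktS_k\zeta+O(G)$. For small $d,\alpha,\tau$, \eqref{eq:mono} also gives $W_k^{-1}S_k^*S_k\gtrsim\kappa I$, where
\[
\kappa:=\rho_k^k/\ell\ge1/w_k\ge K/|t| .
\]
Put $\psi=\nu+k\zeta/t$, $Z=t^k\zeta$ and $\omega=t^k\psi$. Substitute $\nu=\psi-k\zeta/t$ in \eqref{eq:pos}, and use $0\le(1+s)^k(1-ks)\le1$ for $s=h/t_n$. This gives
\begin{equation}\label{eq:Z}
|Z_{n+1}|\le|Z_n|+Ch(|\omega_n|+G_n).
\end{equation}
Equation \eqref{eq:vel} reads
\[
(I+\beta hW_k^{-1}S_k^*S_k)\psi_n=\psi_{n-1}+k\Bigl(\frac{\zeta_n}{t_n}-\frac{\zeta_{n-1}}{t_{n-1}}\Bigr)+O(h+hG_n/\ell_n).
\]
By \eqref{eq:pos}, the difference in parentheses has norm at most $Ch(|\psi_{n-1}|/|t|+|\zeta_{n-1}|/t^2+|t|^{-k-1}G)$. Multiplying by $|t_n|^k$ and using the lower bounds on $\kappa$, we find
\begin{equation}\label{eq:omega}
(1+ch\kappa_n)|\omega_n|\le\Bigl(1+\frac{Ch}{|t_n|}\Bigr)|\omega_{n-1}|+Ch\kappa_n\Omega_n,
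\qquad \Omega_n:=G_n+\ell_n+\frac{w_k\bar Z_n}{t_n^2}.
\end{equation}
Here $\bar Z_n=E+\max_{j\le n}|Z_j|$, with $j$ in the zone. We also have $\Omega_{n-1}\le(1+Ch/|t_n|)\Omega_n$. These constants do not depend on $K$, so we can fix $K$ such that $(1+Ch/|t_n|)^2\le1+ch\kappa_n/2$.

At the first point of the left zone, $|\omega|\lesssim R\le\Omega$. At the first point of the right zone, $t\asymp w_k$ and so $|\omega|\lesssim E/t\lesssim\Omega$. Induction in \eqref{eq:omega} now yields $|\omega_n|\lesssim\Omega_n$. Insert this in \eqref{eq:Z}. Because $\sum hw_k/t_j^2\lesssim1$ over the zone, Gronwall's lemma gives $\bar Z_n\lesssim E+\Gamma$. Finally $|t|\ell(t)\le\int_0^{|t|}\ell\lesssim\Gamma$, and hence
\[
|t|^{k+1}|\nu|\le|t||\omega|+k|Z|\lesssim|t|(G+\ell)+\bar Z\lesssim E+\Gamma .
\]

\emph{Inner zone.} Here $\rho_k\asymp w_k$, $\ell\asymp w_k^{k+1}$ and $\norm{S_k'}\lesssim w_k^{k-1}$. The inverse of $I+\beta hW_k^{-1}S_k^*S_k$ has norm at most one. So $X_n=w_k^k|\zeta_n|$ and $Y_n=w_k^{k+1}|\nu_n|$ satisfy
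\[
X_{n+1}\le X_n+Ch(Y_n/w_k+G_n),\qquad Y_n\le Y_{n-1}+Ch(X_n/w_k+G_n+\ell_n).
\]
The zone has length $O(w_k)$, so Gronwall's lemma bounds $X_n$ and $Y_n$ by $C(E+\Gamma)$. This proves \eqref{eq:block}.

\medskip\noindent\emph{Step 4: closing the induction.}
Suppose (I) holds through index $n$ and (II) through $n-1$. Then \eqref{eq:vel} is available at $n$, and \eqref{eq:block} gives (II) at $n$ with $C_*\Gamma$ in place of $N$. If $C_*\Gamma\le N$, then $v_{n+1}$ is bounded. So $\theta_{n+1}$ lies in the chart and satisfies $|x|\lesssim\rho$, and \eqref{eq:pos} is available. Now \eqref{eq:block} and the boundedness of $A^{-1}$ give (I) at $n+1$, again with $C_*\Gamma$ for a suitable constant $C_*$.

Choose $M\ge2C_*$, and take $d,\alpha,\tau_0$ so small that $C_*(d+\bar w\log(1/w)+\alpha)\le1/2$. Then $C_*\Gamma\le N$ and the induction closes. The bounds on $[-d,d]$ are those of Step~1. At the last grid point $\rho_k\ge d/2$, so (I) and (II) give $|\xi|+|\eta|\le CR$, with $C$ depending on $M$ and $d$.
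\end{proof}

\subsection{Global error}
\begin{theorem}[A priori error bound through collapse]\label{thm:main}
Let $\gamma$ be admissible and let Assumption~\ref{ass:F} hold. For either mass law there are $c,C,\tau_0>0$, depending only on $\Phi$, $\gamma$, $L$ and a bound on $|v_0|$, with the following property. If $0<\tau\le\tau_0$, $0\le\varepsilon\le\tau$ and
\begin{equation}\label{eq:cond}
\delta+h+\lambda\le c\mu,
\end{equation}
then the iterates \eqref{eq:euler} satisfy, for all $t_n\le T$,
\[
\norm{\Phi(\theta_n)-\Phi(\gamma(t_n))}_V\le C(\delta+h+\lambda),\qquad |\theta_n-\gamma(t_n)|\le Cw_{k_+}.
\]
The same holds with $h=0$ for the solution of \eqref{eq:dfi}, which exists on all of $[0,T]$.
\end{theorem}
\begin{proof}
Choose $d$ so small that the intervals of radius $d$ around the crossings are disjoint and lie in $(0,T)$. Starting from $R=2(\delta+h+\lambda)$, apply Lemma~\ref{lem:regular} and Proposition~\ref{prop:cross} alternately. Each regular interval has a fixed positive length, so the velocity error at its end is $O(R)$, as the proposition requires. Each application multiplies $R$ by a constant, and there are finitely many. For small $c$, the condition $R\le c_0\mu$ thus holds at every crossing.

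For continuous time, halve $c$, fix $\tau$ and let $h\to0$. The sequences $\theta_n$ and $v_n$ are bounded uniformly in $h$, and by \eqref{eq:euler} so are their difference quotients. By the Arzel\`a--Ascoli theorem, a subsequence of their interpolants converges to a solution of \eqref{eq:dfi} on $[0,T]$ that obeys the bounds. It is unique by local Lipschitz continuity.
\end{proof}

\begin{corollary}[Quasi-optimality]\label{cor:cea}
Let $\gamma$ be admissible and let Assumption~\ref{ass:F} hold. Use the tapered mass, or use the constant mass and suppose $k_+\le3$. There are $e_0,C>0$, with the same dependence as in Theorem~\ref{thm:main}, such that the following holds. Let $u\in C([0,T];V)\cap C^1([0,T];H)$ solve \eqref{eq:ode}, and let
\[
\max_t\Bigl(\norm{u-\Phi(\gamma)}_V+\bigl\lVert\tfrac{d}{dt}\bigl(u-\Phi(\gamma)\bigr)\bigr\rVert_H\Bigr)+|\theta_0-\gamma(0)|+h\le e\le e_0 .
\]
Then, for $\tau=(e\log(1/e))^{3/4}$ and $0\le\varepsilon\le\tau$,
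\[
\max_{t_n\le T}\norm{\Phi(\theta_n)-u(t_n)}_V\le Ce .
\]
The same holds for \eqref{eq:dfi} with $h=0$.
\end{corollary}
\begin{proof}
We have $\delta\le(1+L)e$ and $\mu\ge\tau^{4/3}=e\log(1/e)$. In both cases $\lambda\le\tau^{4/3+s}$ for some $s>0$ and small $\tau$; for constant mass, $\lambda\le\tau^{10/7}$. Hence $\lambda\le e$ and \eqref{eq:cond} holds once $e_0$ is small. Theorem~\ref{thm:main} and the triangle inequality finish the proof.
\end{proof}

\subsection{Interpretation and examples}
By Proposition~\ref{prop:generic}, the corollary applies with tapered mass to almost every translate of every $C^2$ path, for every analytic $\Phi$ whose Jacobian is injective somewhere.

The scales explain why tapering helps. With constant mass, the layer of order $k$ tolerates an incoming error of size $w_k^{k+1}$ and creates one of size about $w_k^{k+2}$. A wide layer of high order can therefore overwhelm a narrow layer of low order. Tapering gives all layers the same tolerance.

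The constant mass suffices for mixtures $\Phi(a,b)=\sum_ia_ig(\cdot-b_i)$ of a fixed Gaussian $g$ on $\R^D$, with $H=L^2$ and $V=H^s$. Derivatives of $g$ at distinct centers are linearly independent, as the Fourier transform shows. So $J$ loses rank exactly where some $a_i=0$ or $b_i=b_j$. Almost every translate of a path meets these conditions one at a time, and meets the second only if $D=1$. At the first, $\sigma_{\min}\asymp|a_i|$. At the second, consider the Newton divided differences of $b\mapsto g(\cdot-b)$ on the nodes $b_i,b_i,b_j,b_j$. They remain linearly independent, together with the other columns of $J$, as $b_i-b_j\to0$. They are combinations of four columns of $J$ with coefficients $O(|b_i-b_j|^{-3})$. Hence $\sigma_{\min}\gtrsim|b_i-b_j|^3$ and $k_+\le3$. The wave collision of \cite{DFO}, where the rank drops by two, is a simple crossing and is covered as well.

It is argued in \cite[Section~5.3]{DFI}, under assumed scalings of the computed velocities, that inertia permits strong regularization without loss of accuracy. Theorem~\ref{thm:main} proves such a statement. Let $k_+=1$ and $\delta\lesssim h$, and use the constant mass $\tau^2=h/\log(1/h)$. Then the error is $O(h)$. The matrix $J_n^*J_n+(\varepsilon^2+\tau^2/h)I$ of each step has condition number $O(\log(1/h))$, even at the collapse.

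\section{Counterexamples}
We now show that memory, enough mass, and the restriction $k_+\le3$ for constant mass are all needed. The examples are in continuous time, with $V=H$ finite-dimensional.

\subsection{Instantaneous rules are not quasi-optimal}
By an \emph{instantaneous rule} we mean any equation $\dot\theta=\mathcal V(t,\theta,f(t,\theta))$ whose solutions exist and are unique forward in time. The map $\mathcal V$ may be designed with full knowledge of $\Phi$ and $\delta$. Tikhonov regularization is an example.

\begin{proposition}[Memory is necessary]
Let $\Phi(\theta)=(\theta^2,\theta^{2j+1})$ with $j\ge2$, and let $\gamma^\pm(t)=\pm t$ on $[-1,1]$. For each small $\delta>0$ there are two problems for which $\gamma^\pm$ have defect $\delta$, and on one of which any given instantaneous rule has error at least $(\delta/(2j+1))^{1/j}$. DFI with $v_0=0$ and a suitable common $\tau$ has error $O(\delta)$ on both.
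\end{proposition}
\begin{proof}
Write $\delta=(2j+1)b^{2j}$ and take $F^\pm(t)=\bigl(2t,\pm(2j+1)(t^{2j}-b^{2j})_+\bigr)$. Start the exact solutions at $\Phi(\mp1)$ and the parameters at $\theta^\pm(-1)=\mp1$. The exact solutions have first component $t^2$ and second component within $2\delta$ of $\pm t^{2j+1}$. Both paths have one simple crossing, so Corollary~\ref{cor:cea} gives the claim for DFI.

Suppose both errors of the rule stay below $b^2$. Then $\theta^\pm$ have no zero where $|t|\ge b$, and $\pm\theta^\pm(1)>0$. So $\theta^+-\theta^-$ is negative at $-b$ and positive at $b$. On $[-b,b]$, however, $F^+=F^-$, and two solutions that meet there must stay together. This is a contradiction.
\end{proof}

\subsection{Too little mass selects the wrong branch}
Identify $\C$ with $\R^2$ and let $\mathcal C(z)=\int_0^z2re^{ir}\,dr$. The path $\gamma(s)=s$ has one simple crossing for $\Phi=\mathcal C$, so $\mu=\tau^{4/3}$.

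\begin{proposition}[The tolerance is sharp]\label{prop:fold}
Let $F(s)=(2s+\phi(s))e^{is}$ on $[-\frac12,\frac12]$. Suppose $\phi$ is continuous and supported in $[-\frac12,-\frac18]$, with $0\le\phi\le\frac14$ and $\int\phi\ge10\tau^{4/3}$. For either mass, $\varepsilon=0$ and $\tau^{2/3}<\frac1{16}$, the DFI solution with $z(-\frac12)=-\frac12$ and $\dot z(-\frac12)=1$ satisfies $|\mathcal C(z(s))-\mathcal C(s)|\ge0.08$ for some $s$.
\end{proposition}
For small $\tau$ one can choose $\phi\le30\tau^{4/3}$. So the conclusion of Theorem~\ref{thm:main} can fail when $\delta\le30\mu$.
\begin{proof}
With constant mass, $Y=-z$ satisfies
\[
\tau^2\ddot Y+4Y^2\dot Y=2Y(2s+\phi)\cos(Y+s).
\]
For $s\le0$ we have $-2|s|\le2s+\phi\le0$. The vector field therefore points weakly inward on each face of the convex region $|s|\le Y\le\frac12$, $-1\le\dot Y\le0$, and the solution stays there. The function $\mathcal H=Y^2-s^2+\tau^2(1+\dot Y)/(2Y)$ starts at zero, and while $Y>0$,
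\[
\dot{\mathcal H}=(2s+\phi)\cos(Y+s)-2s-\frac{\tau^2(1+\dot Y)\dot Y}{2Y^2}\ge\frac\phi2 .
\]
Thus $\mathcal H\ge5\tau^{4/3}$ from $s=-\frac18$ on. But $Y=2\tau^{2/3}$ would give $\mathcal H\le\frac{17}4\tau^{4/3}$. Since $Y\ge\frac18$ up to $s=-\frac18$, we conclude that $Y>2\tau^{2/3}$ up to $s=0$.

For $s\ge0$, the quantity $\tau^2\dot Y+\frac43Y^3$ is nondecreasing as long as $0\le Y\le1$, and it starts above $9\tau^2$. At a first time with $Y=\tau^{2/3}$ it would be at most $\frac43\tau^2$. So $Y>\tau^{2/3}$ until either $Y=1$ or $s=\frac12$. Up to that time both mass laws agree along the solution. Since $\operatorname{Im}\mathcal C$ is odd and increasing on $[-1,1]$, the error at that time is at least $\operatorname{Im}\mathcal C(\frac12)>0.08$.
\end{proof}

\subsection{Constant mass can fail at order four}
\begin{proposition}[The order three is sharp]
There are an analytic $\Phi$, an admissible $\gamma$ with $k_+=4$, and an affine equation \eqref{eq:ode} with smooth coefficients and solution $u=\Phi(\gamma)$, such that the following holds. DFI with constant mass, $\varepsilon=0$, and exact initial position and velocity has error at least $0.08$ for all small $\tau$. With tapered mass the error is $O(\tau^{3/2})$.
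\end{proposition}
\begin{proof}
Let $s\in[-\frac12,\frac12]$ be time and put $t=s+\frac38$. In $H=\R\times\C\times\C$ take
\[
\Phi(x,y,z)=(x,\ x^4e^{iy},\ \mathcal C(z)),\qquad \gamma=(t,\ -t^2/2,\ s).
\]
This path has a crossing of order four at $t=0$ and a simple one at $s=0$. Let $a\ge0$ be smooth, supported in $[\frac18,\frac14]$, with integral one. With $\tilde u=e^{it^2/2}u_2$ and a constant $M>0$, define
\[
F_1=1+16t^2(t^4-\operatorname{Re}\tilde u),\quad
F_2=4t^3e^{-it^2/2}-itu_2,\quad
F_3=\bigl(2s+Ma(t)\operatorname{Im}\tilde u\bigr)e^{is}.
\]
Then $\Phi(\gamma)$ solves \eqref{eq:ode}, and Theorem~\ref{thm:main} gives the claim for tapered mass.

For constant mass, the equations for $(x,y)$ involve neither $z$ nor $M$. Substitution shows that they are solved by $x=t$ and $y=-t^2/2+\xi$, where
\[
\tau^2\ddot\xi+t^8\dot\xi+4t^7\sin\xi=\tau^2,\qquad \xi=\dot\xi=0\ \text{ at }t=-\tfrac18 .
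\]
This subsystem alone has $k_\pm=4$, so $\lambda=\tau^{4/3}\ll\mu=\tau^{10/9}$. By Theorem~\ref{thm:main}, $\xi\to0$ uniformly as $\tau\to0$. The equation for $z$ is that of Proposition~\ref{prop:fold} with $\phi=Ma(t)t^4\sin\xi$. It remains to show that $t^4\xi\ge c\tau^{4/3}$ on $[\frac18,\frac14]$, because that proposition then applies for a large fixed $M$ and all small $\tau$.

Put $w=\tau^{2/9}$, $t=wr$ and $\xi=w^2X(r)$. With primes now denoting $r$-derivatives and $\varsigma=\sin\xi/\xi\in(0,1]$,
\[
X''+r^8X'+4r^7\varsigma X=1 .
\]
For $r\le0$ this equation preserves $X\ge0$ and $X'\ge0$. Hence $X''\ge1-X'$ on $[-1,0]$, and $X'(0)>\frac12$. For $r\ge0$, the function $U=e^{r^9/18}X$ satisfies
\[
U''=\bigl(\tfrac14r^{16}+4r^7(1-\varsigma)\bigr)U+e^{r^9/18},\qquad U(0)\ge0,\quad U'(0)>\tfrac12 .
\]
By comparison, $U\ge U_0/2$, where $U_0''=\frac14r^{16}U_0$, $U_0(0)=0$ and $U_0'(0)=1$. The function $U_0$ is a positive multiple of $\sqrt r\,I_{1/18}(r^9/18)$, and the modified Bessel function satisfies $I_{1/18}(b)\sim e^b/\sqrt{2\pi b}$ as $b\to\infty$. So $X\ge cr^{-4}$ for $r\ge1$, which is $t^4\xi\ge cw^6=c\tau^{4/3}$.
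\end{proof}

\section{Conclusions}
Inertia lets Dirac--Frenkel dynamics follow a solution through generic rank drops of an analytic parametrization, at the accuracy of a comparison path that the scheme does not know. Instantaneous rules cannot do so. Passage is guaranteed when $\tau^{4/3}$ dominates the defect, the step size and the lag. A constant mass keeps the lag small enough up to order three, and the tapered mass does so at every order.

The results are local: the constants depend on the comparison path, whose defect must be small. They concern exact inner products and collapse at isolated times. Sampled residuals, and parametrizations whose Jacobian has a kernel everywhere, are not covered.

\end{document}
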